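\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathit{error}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{Parsimonious Learning-Augmented Approximations beyond Dense Instances: A Threshold at Half the Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bampis, Escoffier and Xefteris showed that $O(\log n)$ one-bit predictions yield a fast $1-\epsilon$ approximation for dense instances of \textsc{Max-CUT}, \textsc{Max}-$k$-\textsc{SAT} and related problems. We determine how much density such a result needs. Call an instance $h$-wise dense if its constraints are spread evenly over the sets of $h$ variables, so that the usual dense instances have $h=k$. We prove that $O(\log n)$ predictions suffice whenever $h>k/2$, which covers formulas with only $\Theta(n^{\lfloor k/2\rfloor+1})$ clauses. Under the randomized Satisfiability Hypothesis they do not suffice for $h\le k/2$, and the logarithmic factor is essentially necessary for $k/2<h<k$. For $h=k$ we remove that factor and improve the dependence on the prediction error. In particular, for \textsc{Max-CUT} on $\delta$-dense graphs we need $O(1/(\epsilon^2\delta))$ predictions in place of $O(\ln n/(\epsilon^3\delta^4))$, and a relative error $\eta$ costs $7\eta/\sqrt\delta$ in place of $8\eta/\delta$.
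\end{abstract}

\section{Introduction}
A model trained on past instances of an optimization problem can often guess parts of a good solution to a new one. Its guesses come with no guarantee, and each of them has a price. The theory of learning-augmented algorithms, formalized by Lykouris and Vassilvitskii~\cite{LV}, addresses the first difficulty. It asks for algorithms that are nearly optimal when the guesses are right (\emph{consistency}), lose little when a few are wrong (\emph{smoothness}), and keep a worst-case guarantee in any event (\emph{robustness}). The second difficulty has led to \emph{parsimonious} algorithms, which consult the predictor rarely, as in the work of Im et al.\ on caching~\cite{IKPP}.

Bampis, Escoffier and Xefteris~\cite{BEX} brought parsimony to $\mathcal{NP}$-hard optimization. Their algorithms sample $O(\log n)$ variables, receive a predicted optimal value for each, and solve dense instances almost optimally. Other works on constraint satisfaction with predictions assume information on a constant fraction of the variables, or on all of them. This is the setting of Cohen-Addad et al.~\cite{CDGLP} and Ghoshal et al.~\cite{GMM}, of He and Li~\cite{HL} for smooth integer programs, and of Dong et al.~\cite{DPVVX} for streaming algorithms. We stay in the model of~\cite{BEX} and ask for which instances so few predictions are enough.

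\paragraph*{Approximation algorithms}
The algorithms of~\cite{BEX} build on the PTAS of Arora, Karger and Karpinski~\cite{AKK} for instances with $\Omega(n^k)$ constraints of arity $k$, which tries every assignment to a logarithmic sample. Later schemes enumerate only a sample of constant size~\cite{GGR,MS}, and $O(1/\epsilon^2)$ sampled variables suffice to estimate the optimal value~\cite{BW}. The dependence on the density was studied in~\cite{FLP,MR}. Fotakis et al.~\cite{FLP} also showed that the number of constraints alone guarantees nothing once it drops to $n^{k-1}$. Sparser instances are tractable under expansion assumptions~\cite{AJT}. For example, \textsc{Max-CUT} can be approximated within $1-O(\epsilon)$ in time $(1/\epsilon)^{O(r)}\tilde O(n+|E|)$ when the normalized adjacency matrix has $r$ eigenvalues below $-\epsilon$~\cite{AHRS}.

\subsection{Our contribution}
Let $S$ be the sample, $\err$ the number of wrong predictions on it, and $\eta=\err/|S|$. We write $\beta$ for the failure probability. The table compares the main theorems of~\cite{BEX} with our results. Constant factors in the sample sizes are omitted.

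\begin{center}
\small
\begin{tabular}{llll}
\hline
 & & \cite{BEX} & This paper\\
\hline
$\delta$-dense \textsc{Max-CUT} & predictions & $\ln n/(\epsilon^3\delta^4)$ & $\ln(1/\beta)/(\epsilon^2\delta)$\\
 & loss in the ratio & $\epsilon+8\eta/\delta$ & $\epsilon+7\eta/\sqrt\delta$\\
\hline
$c$-smooth degree-$d$ program & predictions & $c^4d^7\ln(mn^d)/\epsilon^3$ & $c^2\ln((m+1)/\beta)/\epsilon^2$\\
with $m$ constraints & additive loss$/n^d$ & $\epsilon+4ced(d-1)\eta$ & $\epsilon+6c\eta$\\
\hline
\textsc{Max}-$k$-\textsc{SAT}, $|S|=O(\log n)$ & clauses & $\Omega(n^k)$ & $\Omega(n^{\lfloor k/2\rfloor+1})$, evenly spread\\
\hline
\end{tabular}
\end{center}

We begin with \textsc{Max-CUT} (Section~\ref{sec:cut}). Here $T_{GW}$ is the time needed to find a $0.878$-approximate cut with probability $1-\beta/2$ by the algorithm of~\cite{GW}.

\begin{theorem}\label{thm:cut}
Let $G$ be a $\delta$-dense graph and $\epsilon,\beta\in(0,1/2]$. There is an algorithm with $|S|=O(\ln(1/\beta)/(\epsilon^2\delta))$ that, with probability at least $1-\beta$, is $(1-\epsilon)$-consistent, $\big(1-\epsilon-7\frac{\err}{\sqrt\delta\,|S|}\big)$-smooth and $0.878$-robust. It runs in time $O\big(n^3+n^2\ln(1/\beta)/(\epsilon\sqrt\delta)\big)+T_{GW}$.
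\end{theorem}

Density enters the proof only through the spectrum. On a regular graph of any degree with $r\ge1$ normalized eigenvalues below $-\epsilon/4$, the same algorithm needs $O(r/\epsilon)$ predictions for constant $\beta$ (Theorem~\ref{thm:spectral}).

Our main result concerns higher arity. An instance with $m$ constraints is \emph{$(h,\delta)$-dense} if every nonempty set $I$ of at most $h$ variables occurs together in at most $m/(\delta n^{|I|})$ constraints.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $1\le h\le k$, and consider $(h,\delta)$-dense instances of \textsc{Max}-$k$-\textsc{CSP}.
\begin{enumerate}
\item If $h>k/2$, there is an algorithm that is $(1-\epsilon)$-consistent and $\big(1-\epsilon-O(\frac{\err}{\delta|S|})\big)$-smooth with probability at least $1-\beta$, where
\[
|S|=O\Big(\frac{\ln(1/\beta)}{\epsilon^2\delta}\Big)\ \text{ if } h=k,
\qquad
|S|=O\Big(\frac{\ln(n/\beta)}{\epsilon^2\delta}\Big)\ \text{ if } h<k .
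\]
Its running time is polynomial in the input size and $|S|$, with an exponent depending only on $k$.
\end{enumerate}
Under the randomized Satisfiability Hypothesis there is $\epsilon_0=\epsilon_0(k)>0$ such that the following hold for all constants $C,\gamma>0$, already for \textsc{Max}-$k$-\textsc{SAT}.
\begin{enumerate}\setcounter{enumi}{1}
\item If $h<k$, no polynomial-time algorithm is $(1-\epsilon_0)$-consistent for all $\delta$ with $O(\delta^{-C}(\ln n)^{1-\gamma})$ predictions.
\item If $h\le k/2$, no polynomial-time algorithm is $(1-\epsilon_0)$-consistent with $O((\ln n)^{2-\gamma})$ predictions, even for the constant density $\delta=k^{-h}$.
\end{enumerate}
\end{theorem}

Under the hypothesis, then, a logarithmic number of predictions suffices exactly when $h>k/2$. For example, part~1 applies to every formula with $\Omega(n^2)$ clauses of size three in which any two variables share $O(1)$ clauses. Such a formula has density $O(1/n)$ in the sense of~\cite{BEX}, where the bounds of that paper are vacuous. Enumerating the predictions shows that $h>k/2$ is also the threshold for the existence of a randomized PTAS. Our lower bounds concern the dependence on $n$ only, and for $h\le k/2$ we have no matching upper bound.

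The algorithms of~\cite{AKK,BEX} estimate every coefficient of a recursive decomposition of the objective. In a sparse instance the sample misses most of these coefficients entirely. We measure the sampling error in a single seminorm, which is efficiently computable and still controls the objective, and we solve a convex program defined by it. For the lower bounds we distribute a hard instance among $k-1$ tables by secret sharing. Any $h$ shares look uniform, which makes the instance $h$-wise dense, while all the shares together can evaluate a quadratic form when $h\le k/2$.

Several ingredients come from earlier work. For dense \textsc{Max-CUT} with error-free predictions, a sample size independent of $n$ can already be obtained by adapting~\cite{MS} or~\cite{GMM}, and the latter also maximizes a concave lower bound built from the advice. Isolating the negative eigenspace is the idea behind subspace enumeration~\cite{AHRS}. Matrix concentration is a standard tool for bounding locally decodable codes~\cite{BNR}, and it was used to build covering nets for tensor optimization in~\cite{BH}. Our reweighting of matrices by degree plus average degree follows~\cite{HKM}. Evaluating a polynomial along a random curve goes back to secret sharing and instance hiding~\cite{Shamir,BF}.

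\section{Notation and Preliminaries}\label{sec:prelim}
As in~\cite{BEX}, a graph with $n$ vertices is $\delta$-dense if $\delta=2|E|/(n(n-1))$. We do not assume that $\delta$ is constant. An instance of \textsc{Max}-$k$-\textsc{CSP} is a list of $m$ constraints, with repetitions allowed. Each constraint is a satisfiable predicate on at most $k$ of the $n$ Boolean variables.

\begin{definition}
Let $p(\bx)=\sum_Jp_J\prod_{u\in J}x_u$ be multilinear, and let $w_p(I)=\sum_{J\supseteq I}|p_J|$. For $\delta\in(0,1]$ and $M>0$, we call $p$ \emph{$(h,\delta)$-dense at scale $M$} if
\[
\sum_{u=1}^nw_p(\{u\})\le M
\qquad\text{and}\qquad
w_p(I)\le\frac{M}{\delta n^{|I|}}\quad\text{whenever }1\le|I|\le h .
\]
\end{definition}

\begin{definition}[\cite{AKK}]
A degree-$d$ polynomial integer program (PIP) maximizes $p_0(\bx)$ over $\bx\in\{0,1\}^n$, subject to lower and upper bounds on $p_1(\bx),\dots,p_m(\bx)$, where every $p_i$ has degree at most $d$. It is \emph{$c$-smooth} if each monomial of degree $j$ in each $p_i$ has a coefficient of absolute value at most $cn^{d-j}$.
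\end{definition}

\paragraph*{Prediction Model}
Fix an optimal solution $\ba\in\{0,1\}^n$. The algorithm draws $S=(u_1,\dots,u_s)$ uniformly with replacement from $[n]=\{1,\dots,n\}$ and receives a bit $\hat a_u$ for each sampled $u$. We put $\err=\sum_{j\le s}|\hat a_{u_j}-a_{u_j}|$ and $\eta=\err/s$. The predictions may be chosen by an adversary who knows all of $S$, and the algorithm is not told $\eta$. With $\be_u$ the $u$-th unit vector, define
\begin{equation}\label{eq:est}
\bb=\frac ns\sum_{j=1}^sa_{u_j}\be_{u_j},
\qquad
\hat\bb=\frac ns\sum_{j=1}^s\hat a_{u_j}\be_{u_j}.
\end{equation}
Then $\E\,\bb=\ba$, and the algorithm knows $\hat\bb$.

\paragraph*{Learning-augmented approximation framework}
We use the terms of the LAA framework of~\cite{BEX}. An algorithm is $\alpha$-consistent if its ratio is at least $\alpha$ when $\err=0$, and $\alpha$-robust if this holds for all predictions. It is $f(\err)$-smooth if its ratio is at least $f(\err)$. Our upper bounds hold with probability $1-\beta$. Our lower bounds apply to any success probability of at least $2/3$.

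\paragraph*{Notation}
Throughout, $\epsilon,\beta\in(0,1/2]$ and $|OPT|$ is the optimal value. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $P\succeq0$ we write $\|\bx\|_P^2=\bx^TP\bx$. Besides the inequalities of Hoeffding and McDiarmid, we use the following two bounds.

\begin{lemma}[\cite{Freedman,Tropp}]\label{lem:bernstein}
For $R,\sigma,\tau>0$ let $q=\exp\big(-\frac{\tau^2/2}{\sigma^2+R\tau/3}\big)$.
\begin{enumerate}
\item[(a)] If $d_1,\dots,d_s$ are martingale differences with $|d_j|\le R$ whose conditional variances always sum to at most $\sigma^2$, then $\Pr[\sum_jd_j\ge\tau]\le q$.
\item[(b)] If $Z_1,\dots,Z_s$ are independent symmetric $N\times N$ matrices with $\E Z_j=0$, $\|Z_j\|\le R$ and $\|\sum_j\E Z_j^2\|\le\sigma^2$, then $\Pr[\|\sum_jZ_j\|\ge\tau]\le2Nq$.
\end{enumerate}
\end{lemma}

\section{\textsc{Max-CUT}}\label{sec:cut}
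We first give an algorithm, \textsc{Spectral-Cut}, whose guarantee holds on every graph with at least one edge. Theorem~\ref{thm:cut} is derived from it in Section~\ref{sec:laacut}.

\subsection{Overview of Algorithm \textsc{Spectral-Cut}}
Let $A$ be the adjacency matrix and $D=2|E|/n$ the average degree. The cut defined by $\bx\in\{0,1\}^n$ has value
\[
p(\bx)=\sum_u\deg(u)\,x_u-\bx^TA\bx ,
\]
and $|OPT|\ge|E|/2=nD/4$. Only the negative eigenvalues of $A$ keep $p$ from being concave. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, with orthonormal eigenvectors $\phi_1,\dots,\phi_n$, and set
\[
\theta=\frac{\epsilon D}4,\qquad
P=\sum_{i}\max\{0,-\lambda_i-\theta\}\,\phi_i\phi_i^T,\qquad
\kappa_1=\frac{\tr P}D,\qquad\kappa_2=\frac{\|P\|_F}D .
\]
Then $P\succeq0$ and $A+\theta\Id+P\succeq0$. The algorithm has three steps.
\begin{itemize}
\item Draw $S$ as $L=\lceil1152\ln(1/\beta)\rceil$ batches of $t=1+\lceil400\tr P/\theta\rceil$ vertices each. Let $\bb_i$ and $\hat\bb_i$ be the vectors~\eqref{eq:est} computed from batch $i$ alone, with $t$ in place of $s$.
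\item For each $i$, approximately maximize over $[0,1]^n$ the function
\[
F_i(\bx)=p(\bx)+\theta\sum_ux_u(1-x_u)-\|\bx-\hat\bb_i\|_P^2 .
\]
\item Round the $L$ fractional solutions and return the best cut.
\end{itemize}

\subsection{Estimating the Optimum via Sampling and Predictions}

\begin{lemma}\label{lem:batch}
With probability at least $1-\beta$ over $S$, for every choice of the predictions,
\[
\Delta:=\min_{i\le L}\|\ba-\hat\bb_i\|_P^2\le\frac{\theta n}2+\frac{27}{16}\,\eta n\|P\|_F .
\]
\end{lemma}

\begin{proof}
We may assume $P\ne0$. Let $u_1,\dots,u_t$ be the vertices of batch $i$, and let $\eta_i$ be the relative error on it. The vector $\bb_i$ is the average of $t$ independent copies of $na_u\be_u$ with $u$ uniform, and its mean is $\ba$. Hence
\begin{equation}\label{eq:var}
\E\|\ba-\bb_i\|_P^2\le\frac1t\,\E\|na_u\be_u\|_P^2\le\frac nt\tr P .
\end{equation}
Next, $\hat\bb_i-\bb_i=\frac nt\sum_j\xi_j\be_{u_j}$, where $\xi_j\in\{0,\pm1\}$ and exactly $\eta_it$ of the $\xi_j$ are nonzero. Applying Cauchy--Schwarz to the terms with $j\ne j'$ gives
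\[
\|\hat\bb_i-\bb_i\|_P^2\le\frac{n^2}{t^2}\sum_jP_{u_ju_j}+\eta_inX_i,
\qquad\text{where }
X_i=\frac nt\Big(\sum_{j\ne j'}P_{u_ju_{j'}}^2\Big)^{1/2}.
\]
Since $\E P_{u_ju_{j'}}^2=\|P\|_F^2/n^2$ for $j\ne j'$, we have $\E X_i\le\|P\|_F$. The triangle inequality and $(x+y)^2\le9x^2+\frac98y^2$ now give
\[
\|\ba-\hat\bb_i\|_P^2\le U_i+\frac98\eta_inX_i,
\qquad\text{where }
U_i=9\|\ba-\bb_i\|_P^2+\frac{9n^2}{8t^2}\sum_jP_{u_ju_j}.
\]
By~\eqref{eq:var} and the choice of $t$, we have $\E U_i\le11n\tr P/t\le\theta n/36$.

The adversary may concentrate the errors on the best batches, so we compare the batches by a weighted average. Let
\[
Y_i=\frac14+\frac{3U_i}{\theta n}+\frac{X_i}{\|P\|_F}.
\]
These variables are independent and do not involve the predictions. As $\E Y_i\le\frac14+\frac1{12}+1=\frac43$, Jensen's inequality gives $\E[1/Y_i]\ge3/4$. Also $0<1/Y_i\le4$. By Hoeffding's inequality, $\frac1L\sum_i1/Y_i\ge2/3$ except with probability $e^{-L/1152}\le\beta$. For every $i$, the definition of $Y_i$ gives
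\[
\frac\Delta{Y_i}\le\frac{U_i+\frac98\eta_inX_i}{Y_i}\le\frac{\theta n}3+\frac98\eta_in\|P\|_F .
\]
Averaging over $i$ proves the lemma, because the mean of the $\eta_i$ is $\eta$.
\end{proof}

\subsection{Solving and Rounding the Concave Program}
The Hessian of $F_i$ is $-2(A+\theta\Id+P)$. It is negative semidefinite, with norm at most $2(\lambda_1+\theta)$. The cube has squared diameter $n$, so $T$ steps of projected gradient ascent come within $O((\lambda_1+\theta)n/T)$ of the maximum~\cite[Section~3.2]{Bubeck}. After $O(\lambda_1/\theta)$ steps we therefore have $\by\in[0,1]^n$ with $F_i(\by)\ge F_i(\ba)-\theta n/4$.

The polynomial $p$ is affine in each coordinate. Moving the coordinates of $\by$ one at a time to the better endpoint gives $\bz\in\{0,1\}^n$ with $p(\bz)\ge p(\by)$. Since $y_u(1-y_u)\le1/4$ and $a_u(1-a_u)=0$,
\begin{equation}\label{eq:round}
p(\bz)\ge F_i(\by)-\frac{\theta n}4\ge F_i(\ba)-\frac{\theta n}2=|OPT|-\|\ba-\hat\bb_i\|_P^2-\frac{\theta n}2 .
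\end{equation}

\subsection{Analysis of \textsc{Spectral-Cut}}

\begin{theorem}\label{thm:spectral}
On every graph, \textsc{Spectral-Cut} uses $|S|=O((1+\kappa_1/\epsilon)\ln(1/\beta))$ predictions and, with probability at least $1-\beta$, has ratio at least $1-\epsilon-7\kappa_2\frac{\err}{|S|}$.
\end{theorem}

\begin{proof}
We have $|S|=Lt$ and $\tr P/\theta=4\kappa_1/\epsilon$. By Lemma~\ref{lem:batch} and~\eqref{eq:round}, the best of the $L$ cuts falls short of $|OPT|$ by at most
\[
\theta n+\frac{27}{16}\eta n\|P\|_F=\Big(\epsilon+\frac{27}4\kappa_2\eta\Big)\frac{nD}4\le(\epsilon+7\kappa_2\eta)|OPT| .\qedhere
\]
\end{proof}

In a $D$-regular graph all eigenvalues lie in $[-D,D]$. If $r$ of them are below $-\epsilon D/4$, then $\kappa_1\le r$ and $\kappa_2\le\sqrt r$, which gives the bound announced in the introduction.

\subsection{LAA Framework}\label{sec:laacut}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
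\emph{Consistency and smoothness.} Here $D=\delta(n-1)$. We have $\sum_i\lambda_i^2=nD$ and $\lambda_1^2=\|A\|^2\ge\max_u\deg(u)\ge D$. Hence
\[
\sum_{\lambda_i<0}\lambda_i^2\le(n-1)D=D^2/\delta .
\]
This gives $\kappa_2\le1/\sqrt\delta$. Since $x-\theta\le x^2/(4\theta)$ for all real $x$, it also gives $\kappa_1\le1/(\epsilon\delta)$. We apply Theorem~\ref{thm:spectral} with failure probability $\beta/2$.

\emph{Robustness.} We also run the algorithm of~\cite{GW} and keep the better cut.

\emph{Running time.} The spectral decomposition takes $O(n^3)$ operations.\footnote{We count arithmetic operations and treat the decomposition as exact. Inverse-polynomial accuracy is enough, since replacing $A$ by $A'$ changes $p$ by at most $n\|A-A'\|$ on the cube.} Each gradient step and each rounding takes $O(n^2)$. As $\lambda_1\le\sqrt{nD}\le D\sqrt{2/\delta}$, there are $O(1/(\epsilon\sqrt\delta))$ gradient steps per batch.
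\end{proof}

\section{Polynomial Integer Programs}\label{sec:pip}
We now turn to degree $d$. The algorithm, \textsc{Project}, finds a point of the cube that is nearly closest to $\hat\bb$ in a suitable seminorm and rounds it. It guesses neither the error nor the optimal value.

For a symmetric matrix $Q$, let
\[
\nu(Q)=\min\{\tr\Lambda:\ \Lambda\text{ diagonal},\ -\Lambda\preceq Q\preceq\Lambda\}.
\]
This is a norm, and every feasible $\Lambda$ is nonnegative. We use three of its properties.
\begin{itemize}
\item[(N1)] $|\bv^TQ\bv|\le\nu(Q)$ if all entries of $\bv$ lie in $[-1,1]$, because $\bv^T\Lambda\bv\le\tr\Lambda$.
\item[(N2)] $\nu(Q)$ is at most the sum of the absolute values of the entries of $Q$. Indeed, if $\Lambda$ holds the absolute row sums of $Q$, then $\Lambda\pm Q$ are diagonally dominant.
\item[(N3)] $\nu(Q)\le\|\Omega^{-1/2}Q\Omega^{-1/2}\|\cdot\tr\Omega$ for every positive diagonal $\Omega$. To see this, take $\Lambda$ proportional to $\Omega$.
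\end{itemize}

Let $p$ be multilinear of degree at most $d$, and let $\mathcal I$ be the family of subsets of $[n]$ of size at most $\lfloor d/2\rfloor$. For each set $J$ with $|J|\le d-1$, fix a partition of $J$ into two sets $J',J''\in\mathcal I$. With $E_{I,I'}$ denoting the matrix units indexed by $\mathcal I$, define
\[
Q_u=\sum_{J\not\ni u,\ |J|\le d-1}p_{J\cup\{u\}}\,\frac{E_{J',J''}+E_{J'',J'}}2,
\qquad
\|\by\|_p=\nu\Big(\sum_{u=1}^ny_uQ_u\Big).
\]
Thus $Q_u$ is the derivative $\partial_up$ written as a matrix, and $\|\cdot\|_p$ is a seminorm on $\mathbb R^n$.

\begin{lemma}\label{lem:lip}
For $\bx,\bx'\in[0,1]^n$ and $\by\in\mathbb R^n$,
\[
|p(\bx)-p(\bx')|\le\|\bx-\bx'\|_p
\qquad\text{and}\qquad
\|\by\|_p\le\sum_{|J|\le d-1}\Big|\sum_{u\notin J}y_u\,p_{J\cup\{u\}}\Big| .
\]
In particular $\|\be_u\|_p\le w_p(\{u\})$.
\end{lemma}

\begin{proof}
By the mean value theorem, $p(\bx)-p(\bx')=\sum_u(x_u-x'_u)\,\partial_up(\bx'')$ for some $\bx''\in[0,1]^n$. Put $v_I=\prod_{u\in I}x''_u\in[0,1]$ for $I\in\mathcal I$. Then $\partial_up(\bx'')=\bv^TQ_u\bv$, and (N1) gives the first inequality. The second is (N2).
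\end{proof}

The next lemma says that the sparse vector $\bb$ is close to $\ba$ in this seminorm. A row of $Q_u$ is determined by $u$ and at most $\lfloor d/2\rfloor$ further variables, which is why density on $\lfloor d/2\rfloor+1$ variables is enough. The proof is in Appendix~\ref{app:sampling}.

\begin{lemma}[Sampling lemma]\label{lem:sampling}
Let $p$ have degree at most $d$ and be $(h,\delta)$-dense at scale $M$. Let $\ba\in\{0,1\}^n$ and $t\in(0,1]$.
\begin{enumerate}
\item[(a)] If $h>d/2$, then $\Pr\big[\|\bb-\ba\|_p>4tM\big]\le2(n+1)^{d/2}e^{-\delta st^2/4}$.
\item[(b)] If $h=d$, then $\Pr\big[\|\bb-\ba\|_p>(t+2/\sqrt{\delta s})M\big]\le e^{-\delta st^2/4}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:pip}
Consider a feasible degree-$d$ PIP in which each $p_i$, $0\le i\le m$, is multilinear and $(h,\delta)$-dense at a given scale $M_i$, where $d/2<h\le d$. For a large enough absolute constant $C_0$, let
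\[
|S|=\Big\lceil\frac{C_0}{\epsilon^2\delta}\Big(\ln\frac{m+1}\beta+\mathbf 1[h<d]\cdot d\ln(n+1)\Big)\Big\rceil ,
\]
and suppose $|S|\le n$. \textsc{Project} solves one semidefinite program of size polynomial in $m$ and $n^d$. With probability at least $1-\beta$, it returns $\bz\in\{0,1\}^n$ such that
\[
|p_i(\bz)-p_i(\ba)|\le\Big(\epsilon+\frac{2\,\err}{\delta|S|}\Big)M_i\qquad\text{for all }0\le i\le m .
\]
If $m=0$, the lower bound on $p_0(\bz)$ can be achieved without assuming $|S|\le n$.
\end{theorem}

\begin{proof}
Let $\|\by\|_*=\max_i\|\by\|_{p_i}/M_i$. The algorithm computes $\by\in[0,1]^n$ that minimizes $\|\by-\hat\bb\|_*$ up to an additive $\epsilon/4$. Writing $Q^{(i)}_u$ for the matrices of $p_i$, this amounts to minimizing $\tau$ subject to
\[
\by\in[0,1]^n,\qquad
-\Lambda_i\preceq\frac1{M_i}\sum_u(y_u-\hat b_u)Q^{(i)}_u\preceq\Lambda_i,\qquad
\tr\Lambda_i\le\tau\qquad(0\le i\le m)
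\]
with diagonal $\Lambda_i$. By Lemma~\ref{lem:lip}, every point of the cube is within distance $1+1/\delta$ of $\hat\bb$. Adding the constraint $\tau\le2+1/\delta$ thus makes the program bounded and leaves it strictly feasible, so the required accuracy is reached in polynomial time.

Apply Lemma~\ref{lem:sampling} with $t=\epsilon/32$ to each $p_i$. By a union bound, $\|\bb-\ba\|_*\le\epsilon/8$ with probability at least $1-\beta/2$. This event does not involve the predictions. Lemma~\ref{lem:lip} gives $\|\be_u\|_*\le1/(\delta n)$, so for any predictions
\[
\|\hat\bb-\bb\|_*\le\frac ns\cdot\frac{\err}{\delta n}=\frac\eta\delta .
\]
Since $\ba$ is a candidate in the minimization,
\[
\|\by-\ba\|_*\le\|\by-\hat\bb\|_*+\|\hat\bb-\ba\|_*\le2\|\hat\bb-\ba\|_*+\frac\epsilon4\le\frac\epsilon2+\frac{2\eta}\delta .
\]
By Lemma~\ref{lem:lip}, $|p_i(\by)-p_i(\ba)|\le(\epsilon/2+2\eta/\delta)M_i$ for all $i$.

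Now set $z_u=1$ with probability $y_u$, independently for each $u$. Multilinearity gives $\E\,p_i(\bz)=p_i(\by)$. Changing $z_u$ changes $p_i(\bz)$ by at most $w_{p_i}(\{u\})$, and the squares of these numbers sum to at most $M_i^2/(\delta n)$. By McDiarmid's inequality and $n\ge|S|$,
\[
\Pr\big[|p_i(\bz)-p_i(\by)|>\epsilon M_i/2\big]\le2e^{-\epsilon^2\delta n/2}\le\frac\beta{2(m+1)} .
\]
A union bound completes the proof. For the last claim, round coordinate by coordinate as in Section~\ref{sec:cut}, which gives $p_0(\bz)\ge p_0(\by)$.
\end{proof}

\begin{corollary}\label{cor:smooth}
Consider a feasible $c$-smooth degree-$d$ PIP with $c\ge1$ and $n\ge11d$. With $|S|=O(c^2\ln((m+1)/\beta)/\epsilon^2)$, assumed to be at most $n$, \textsc{Project} finds with probability at least $1-\beta$ a binary $\bz$ such that $|p_i(\bz)-p_i(\ba)|\le\big(\epsilon+6c\frac{\err}{|S|}\big)n^d$ for all $0\le i\le m$.
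\end{corollary}

\begin{proof}
Make each $p_i$ multilinear using $x_u^2=x_u$. There are $\binom{n+j-1}j\le(n+d)^j/j!$ monomials of degree $|I|+j\le d$ divisible by $\prod_{u\in I}x_u$. Hence
\[
w_{p_i}(I)\le\sum_{j\ge0}\frac{(n+d)^j}{j!}\,cn^{d-|I|-j}=e^{1+d/n}cn^{d-|I|}\le3cn^{d-|I|}.
\]
So $p_i$ is $(d,1)$-dense at scale $3cn^d$. Apply Theorem~\ref{thm:pip} with accuracy $\epsilon/(3c)$.
\end{proof}

\paragraph*{LAA Framework}
The inequality for $i=0$ gives consistency and smoothness. The inequalities for $i\ge1$ show that the constraints hold approximately, as in~\cite{AKK,BEX}. For robustness, run any approximation algorithm available for the problem and keep the better solution.

\section{Applications}\label{sec:app}

\paragraph*{\textsc{Max}-$k$-\textsc{CSP}}
We prove part~1 of Theorem~\ref{thm:main}. Write each constraint as the sum of the indicators of its satisfying assignments. Each indicator is a product of factors $x_u$ and $1-x_u$, so the absolute values of the coefficients of one constraint sum to at most $3^k$. For an $(h,\delta)$-dense instance, the polynomial that counts satisfied constraints is therefore $(h,\delta)$-dense at scale $M=k3^km$. A random assignment shows that $|OPT|\ge m/2^k$, so $M\le k6^k|OPT|$. Theorem~\ref{thm:pip}, with no side constraints and accuracy $\epsilon/(k6^k)$, gives the ratio
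\[
1-\epsilon-2k6^k\frac{\err}{\delta|S|}
\]
with the stated number of predictions. Trying all $2^{|S|}$ predictions gives a randomized PTAS with running time $n^{O(1/(\epsilon^2\delta))}\mathrm{poly}(m)$ for every $h>k/2$.

\paragraph*{\textsc{Max}-$k$-\textsc{SAT}, \textsc{Max-DICUT} and \textsc{Max-HYPERCUT}}
If the clauses or edges are distinct, a set $I$ lies in $O(n^{k-|I|})$ of them, where $k$ is the arity. The $\delta$-dense instances of~\cite{BEX}, which have $\Omega(\delta n^k)$ constraints, are thus $(k,\Omega(\delta))$-dense and need $O(\ln(1/\beta)/(\epsilon^2\delta))$ predictions.

Now let $h=\lfloor k/2\rfloor+1$. Suppose there are at least $\delta n^h$ constraints, each on exactly $k$ variables, and any $h$ variables share $O(1)$ of them. A set $I$ with $|I|\le h$ then lies in $O(n^{h-|I|})$ constraints. The instance is $(h,\Omega(\delta))$-dense, and $O(\ln(n/\beta)/(\epsilon^2\delta))$ predictions suffice.

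\paragraph*{$k$-\textsc{Densest Subgraph}}
The polynomials $\sum_{uv\in E}x_ux_v$ and $\sum_ux_u$ are $(2,1)$-dense at scales $n^2$ and $n$. Apply Theorem~\ref{thm:pip} with accuracy $\epsilon'$, then add or remove at most $(\epsilon'+2\eta)n$ vertices to reach size exactly $k$. The total loss is at most $2(\epsilon'+2\eta)n^2$. If the graph is $\delta$-dense and $k\ge\max\{2,\gamma n\}$, then $|OPT|=\Omega(\gamma^2\delta n^2)$. So for large $n$ we get the ratio $1-\epsilon-O(\eta/(\gamma^2\delta))$ from $O(\ln(1/\beta)/(\epsilon\gamma^2\delta)^2)$ predictions.

\section{Lower Bounds on the Number of Predictions}\label{sec:lower}
The randomized Satisfiability Hypothesis (rSH)~\cite{SH,MIT} states that there is no $\gamma>0$ for which a bounded-error algorithm decides satisfiability of CNF formulas of length $N$ in time $O(2^{N^{1-\gamma}})$. It is not affected by the recent refutations of the Exponential Time Hypothesis; see~\cite{MIT}.

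For a loopless multigraph $H$, let $\mathrm{mc}(H)$ be the largest fraction of its edges in a cut. The following lemma is the gap hardness of \textsc{Max}-3-\textsc{SAT} in~\cite[Corollary~5.1 and Theorem~7.1]{MIT}, which rests on the PCP theorem of~\cite{Dinur}, composed with the linear-size gap-preserving reduction to \textsc{Max-CUT}~\cite{PY}.

\begin{lemma}[\cite{Dinur,MIT,PY}]\label{lem:gap}
Under rSH there is $\epsilon_1>0$ with the following property. For no $\gamma>0$ can a bounded-error algorithm estimate $\mathrm{mc}(H)$ within $\pm\epsilon_1$ in time $2^{O(N^{1-\gamma})}$ on multigraphs with at most $N$ vertices and $N$ edges.
\end{lemma}

The next lemma encodes a graph on about $(\ln n)^r$ vertices as an $h$-wise dense formula on $n$ variables.

\begin{lemma}\label{lem:reduction}
Fix $k\ge2$ and $h,r\ge1$ with $r(h-1)\le k-2$. There are constants $c_0$ and $c_1>0$ with the following property. Let $K,\ell\le N$, and let $H$ be a loopless multigraph with at most $K\ell^r$ vertices and between $1$ and $N$ edges. In time $2^{O(\ell+\ln N)}$ one can construct an $(h,(kK)^{-h})$-dense $k$-\textsc{SAT} formula whose largest fraction of satisfied clauses is exactly $c_0+c_1\,\mathrm{mc}(H)$.
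\end{lemma}

\begin{proof}
We first build a system of parity equations in $\pm1$ variables. Let $\F$ be a fixed finite field of characteristic two with distinct nonzero elements $t_1,\dots,t_{k-1}$. By interpolation there are $\lambda_1,\dots,\lambda_{k-1}\in\F$ such that
\begin{equation}\label{eq:lagrange}
f(0)=\sum_{i=1}^{k-1}\lambda_if(t_i)\qquad\text{for every polynomial $f$ over $\F$ of degree at most }k-2 .
\end{equation}
After adding isolated vertices, identify the vertex set of $H$ with $[K]\times[\ell]^r$.

\smallskip\noindent\emph{Positions and tests.}
Let $W=(\F^\ell)^r$. A \emph{position} is an element of $[K]\times W$. For a vertex $\alpha=(\tau,i_1,\dots,i_r)$ and $w\in W$, the \emph{cube} $\mathcal C(\alpha,w)$ is the list of the $2^r$ positions
\[
\big(\tau,\ w+(\iota_1\be_{i_1},\dots,\iota_r\be_{i_r})\big),\qquad\iota\in\{0,1\}^r .
\]
Let $R=2^{r+1}$. A \emph{test} $T$ consists of an edge $\alpha\alpha'$ of $H$, two points $w,w'\in W$, and a vector $\sigma\in\{\pm1\}^R$ with $\prod_j\sigma_j=1$. Its positions $\pi_1(T),\dots,\pi_R(T)$ are those of $\mathcal C(\alpha,w)$ followed by those of $\mathcal C(\alpha',w')$. Let $\mathcal T$ be the set of tests.

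\smallskip\noindent\emph{Variables and equations.}
There are $k$ blocks of variables, each of size $n_0=K|W||\mathcal T|$, so $n=kn_0$. Block $0$ has $K|W|$ copies of each test. Each of the blocks $1,\dots,k-1$ has $|\mathcal T|$ copies of each position. We include one equation for each outcome of the following independent uniform choices.
\begin{enumerate}
\item Choose a test $T$ and $j\in[R]$. Write $\pi_j(T)=(\tau,g_0)$.
\item Choose $g_1,\dots,g_{h-1}\in W$, and let $\Gamma(X)=g_0+g_1X+\dots+g_{h-1}X^{h-1}$.
\item Choose a copy $\xi_0$ of $T$ in block $0$. For $1\le i\le k-1$, choose a copy $\xi_i$ of $(\tau,\Gamma(t_i))$ in block $i$.
\end{enumerate}
The equation is $\xi_0\xi_1\cdots\xi_{k-1}=\sigma_j$, where $\sigma$ is the sign vector of $T$. The numbers of variables and equations are both $2^{O(\ell+\ln N)}$.

\smallskip\noindent\emph{Density.}
Let $I$ be a nonempty set of at most $h$ variables. We may assume that they lie in different blocks, since otherwise no equation contains $I$. Suppose first that $I$ avoids block $0$. Given the edge of $T$ and the index $j$, the value $\tau$ is fixed and $g_0$ is uniform in $W$. So $\Gamma$ is a uniform polynomial of degree less than $h$, and any $h$ of its values are independent and uniform. A random equation therefore contains $I$ with probability at most $(|W||\mathcal T|)^{-|I|}=(K/n_0)^{|I|}$.

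Suppose next that $I$ meets block $0$. The variable $\xi_0$ is uniform in that block. Given $\xi_0$ and $j$, the position $(\tau,g_0)$ is fixed, and the values of $\Gamma$ at any $h-1$ nonzero points are still independent and uniform. So the probability is at most $n_0^{-1}(K/n_0)^{|I|-1}$. In both cases it is at most $(kK)^h/n^{|I|}$, as required.

\smallskip\noindent\emph{Soundness.}
The \emph{bias} of an assignment is $\E[\sigma_j\xi_0\cdots\xi_{k-1}]$ over a random equation. Given $T$ and $j$, the tuple $(\xi_1,\dots,\xi_{k-1})$ is independent of $\xi_0$, and its distribution depends only on the position $\pi=\pi_j(T)$. Let $B(\pi)\in[-1,1]$ be the mean of $\xi_1\cdots\xi_{k-1}$ under this distribution. Let $\bar\xi(T)\in[-1,1]$ be the mean value of the copies of $T$. The bias equals
\begin{equation}\label{eq:bias}
\E_T\Big[\bar\xi(T)\cdot\frac1R\sum_j\sigma_jB(\pi_j(T))\Big]\ \le\ \Psi(B):=\E_T\Big|\frac1R\sum_j\sigma_jB(\pi_j(T))\Big| .
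\end{equation}
Equality holds if every copy of $T$ is set to the sign of the inner sum.

The function $\Psi$ is convex, so its maximum over all $[-1,1]$-valued $B$ is attained at a $\pm1$-valued one. To evaluate $\Psi$ there, let $\by$ be uniform in $\{\pm1\}^R$ and set
\[
\mu=\frac1R\,\E\Big|\sum_jy_j\Big|,
\qquad
\zeta=-\frac1R\,\E\Big[\Big|\sum_jy_j\Big|\prod_jy_j\Big].
\]
We claim that $\zeta>0$. With $f(i)=|R-2i|$,
\[
-R2^R\zeta=\sum_i(-1)^i\binom Ri f(i)=\sum_i(-1)^i\binom{R-2}i\big(f(i)-2f(i+1)+f(i+2)\big).
\]
The second difference equals $4$ at the odd index $i=R/2-1$ and vanishes elsewhere, which proves the claim.

Let $B$ be $\pm1$-valued, and fix the edge and the points $w,w'$ of a test. As $\sigma$ varies, the vector $(\sigma_jB(\pi_j))_j$ is uniform among the sign vectors with product $\chi=\prod_jB(\pi_j)$. Its density with respect to the uniform distribution is $1+\chi\prod_jy_j$, so the absolute value in~\eqref{eq:bias} has mean $\mu-\zeta\chi$. Since $w$ and $w'$ are independent,
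\begin{equation}\label{eq:psi}
\Psi(B)=\mu-\zeta\,\E_{\alpha\alpha'\in E(H)}[x_\alpha x_{\alpha'}],
\qquad\text{where }
x_\alpha=\E_w\prod_{\pi\in\mathcal C(\alpha,w)}B(\pi)\in[-1,1].
\end{equation}
The right-hand side is affine in each $x_\alpha$, so it is largest at a $\pm1$ vector, that is, at a cut of $H$. Hence every assignment has bias at most $\mu+\zeta(2\,\mathrm{mc}(H)-1)$.

\smallskip\noindent\emph{Completeness.}
Describe a maximum cut by values $a_\alpha\in\{0,1\}\subseteq\F$. For $\tau\in[K]$ define an $r$-linear form on $W$ by
\[
f_\tau(w^1,\dots,w^r)=\sum_{i_1,\dots,i_r}a_{(\tau,i_1,\dots,i_r)}\,w^1_{i_1}\cdots w^r_{i_r}.
\]
Let $\psi:\F\to\{\pm1\}$ be an additive character with $\psi(1)=-1$. Give every copy of $(\tau,w)$ in block $i\ge1$ the value $\psi(\lambda_if_\tau(w))$. The polynomial $f_\tau(\Gamma(X))$ has degree at most $r(h-1)\le k-2$. So~\eqref{eq:lagrange} gives $\xi_1\cdots\xi_{k-1}=\psi(f_\tau(g_0))$ in every equation, that is, $B(\tau,w)=\psi(f_\tau(w))$.

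By multilinearity and characteristic two, the sum of $f_\tau$ over the cube $\mathcal C(\alpha,w)$ is $f_\tau(\be_{i_1},\dots,\be_{i_r})=a_\alpha$. Hence $x_\alpha=\psi(a_\alpha)$ in~\eqref{eq:psi}. Setting block $0$ so that~\eqref{eq:bias} is an equality gives bias exactly $\mu+\zeta(2\,\mathrm{mc}(H)-1)$.

\smallskip\noindent\emph{From equations to clauses.}
Replace each equation by the $2^{k-1}$ clauses that forbid its violating assignments. This preserves the density. A violated equation falsifies exactly one of its clauses, so the fraction of satisfied clauses is $1-2^{-k}(1-\text{bias})$. The lemma follows with $c_0=1-2^{-k}(1-\mu+\zeta)$ and $c_1=2^{1-k}\zeta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume rSH, and fix $k\ge2$ and $h,r\ge1$ with $r(h-1)\le k-2$. There is $\epsilon_0>0$ such that, for all $C,\gamma>0$, no polynomial-time algorithm is $(1-\epsilon_0)$-consistent on $(h,\delta)$-dense \textsc{Max}-$k$-\textsc{SAT} for all $\delta$ with $O(\delta^{-C}(\ln n)^{r-\gamma})$ predictions. If $r\ge2$, this holds even for the single value $\delta=k^{-h}$.
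\end{theorem}

\begin{proof}
Let $\epsilon_0=c_1\epsilon_1$, and assume without loss of generality that $C\ge1$ and $\gamma<1$. Suppose that such an algorithm exists. Given $H$ as in Lemma~\ref{lem:gap}, build the formula of Lemma~\ref{lem:reduction}. Draw the random bits of the algorithm once, run it within its time bound on every possible string of predictions, and keep the best assignment. One of the strings is error-free. So with probability at least $2/3$ we learn the optimal fraction of satisfied clauses within $\epsilon_0$, and hence $\mathrm{mc}(H)$ within $\epsilon_1$. With $s$ predictions this takes time $2^{s+O(\ell+\ln N)}$.

If $r\ge2$, take $K=1$ and $\ell=\lceil N^{1/r}\rceil$. Then $\delta=k^{-h}$, $\ln n=O(N^{1/r})$ and $s=O(N^{1-\gamma/r})$.

If $r=1$, let $\vartheta=\gamma/(2hC)$, $K=\lceil N^\vartheta\rceil$ and $\ell=\lceil N^{1-\vartheta}\rceil$. Then $\delta^{-C}=O(N^{\gamma/2})$ and $\ln n=O(N^{1-\vartheta})$, so $s=O(N^{1-\gamma/2})$.

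In both cases the total time is $2^{O(N^{1-\gamma'})}$ for some $\gamma'>0$, contradicting Lemma~\ref{lem:gap}.
\end{proof}

We may take $r=1$ whenever $h<k$, and $r=2$ whenever $h\le k/2$. This proves parts~2 and~3 of Theorem~\ref{thm:main}. The proof uses only the number of bits received, so it also covers adaptive queries and predictions of any other kind. For $2\le h\le k$ the largest admissible exponent is $\lfloor(k-2)/(h-1)\rfloor$. Our algorithm attains this exponent whenever it is $0$ or $1$. We do not know whether it can be attained when it is larger.

\appendix
\section{Missing material of Section~\ref{sec:pip}}\label{app:sampling}

\subsection{Proof of Lemma~\ref{lem:sampling}(a)}
Let $\rho_u(I)=\sum_{I'}|Q_u(I,I')|$ be the absolute sum of row $I$ of $Q_u$. It is zero if $u\in I$. Otherwise, only monomials containing $I\cup\{u\}$ contribute to it. Since $|I|+1\le\lfloor d/2\rfloor+1\le h$, in both cases
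\[
\rho_u(I)\le\frac M{\delta n^{|I|+1}} .
\]
Moreover $\sum_{u,I}\rho_u(I)\le\sum_uw_p(\{u\})\le M$. Let $\Omega$ be the diagonal matrix with entries
\[
\omega_I=\sum_u\rho_u(I)+\frac M{n^{|I|}},\qquad I\in\mathcal I .
\]
As $\sum_In^{-|I|}\le\sum_j1/j!=e$, we have
\[
\tr\Omega\le4M,\qquad\rho_u(I)\le\frac{\omega_I}{\delta n},\qquad\sum_u\rho_u(I)\le\omega_I .
\]

Put $B_u=\Omega^{-1/2}Q_u\Omega^{-1/2}$. For any vector $\bv$, Cauchy--Schwarz in each row and the symmetry of $Q_u$ give
\begin{align*}
\|B_u\bv\|_2^2
&=\sum_I\frac1{\omega_I}\Big(\sum_{I'}Q_u(I,I')\frac{v_{I'}}{\sqrt{\omega_{I'}}}\Big)^2\\
&\le\sum_I\frac{\rho_u(I)}{\omega_I}\sum_{I'}|Q_u(I,I')|\frac{v_{I'}^2}{\omega_{I'}}
\ \le\ \frac1{\delta n}\sum_{I'}\frac{\rho_u(I')}{\omega_{I'}}\,v_{I'}^2 .
\end{align*}
Bounding the last ratio by $1/(\delta n)$ shows that $\|B_u\|\le1/(\delta n)$. Summing over $u$ instead shows that $\sum_uB_u^2\preceq\Id/(\delta n)$.

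The matrices $X_j=\frac nsa_{u_j}B_{u_j}$ are independent. With $Z_j=X_j-\E X_j$, we have $\sum_jZ_j=\sum_u(b_u-a_u)B_u$ and
\[
\|Z_j\|\le\frac2{\delta s},
\qquad
\sum_j\E Z_j^2\preceq\sum_j\E X_j^2\preceq\frac ns\sum_uB_u^2\preceq\frac{\Id}{\delta s}.
\]
By Lemma~\ref{lem:bernstein}(b), $\|\sum_jZ_j\|\le t$ except with probability
\[
2|\mathcal I|\exp\Big(-\frac{\delta st^2}{2+4t/3}\Big)\le2(n+1)^{d/2}e^{-\delta st^2/4}.
\]
When $\|\sum_jZ_j\|\le t$, property (N3) gives $\|\bb-\ba\|_p\le t\tr\Omega\le4tM$. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}(b)}
Let $\Phi=\|\bb-\ba\|_p$. For each $J$ with $|J|\le d-1$, the sum $\sum_{u\notin J}(b_u-a_u)p_{J\cup\{u\}}$ has mean zero. Its variance is at most
\[
\frac ns\sum_{u\notin J}p_{J\cup\{u\}}^2\le\frac M{\delta sn^{|J|}}\sum_{u\notin J}|p_{J\cup\{u\}}| ,
\]
because $h=d$ gives $|p_{J\cup\{u\}}|\le M/(\delta n^{|J|+1})$. By Lemma~\ref{lem:lip} and Cauchy--Schwarz,
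\[
\E\Phi\le\Big(\sum_J\frac M{\delta sn^{|J|}}\Big)^{1/2}\Big(\sum_J\sum_{u\notin J}|p_{J\cup\{u\}}|\Big)^{1/2}
\le\sqrt{\frac{eM}{\delta s}}\cdot\sqrt M\le\frac{2M}{\sqrt{\delta s}} .
\]

It remains to prove concentration. Let $Y_j=\frac nsa_{u_j}\be_{u_j}$, so that $\bb=\sum_jY_j$. By Lemma~\ref{lem:lip}, $\|Y_j\|_p\le M/(\delta s)$ and $\sum_j\E\|Y_j\|_p\le M$. Hence $\sum_j\E\|Y_j\|_p^2\le M^2/(\delta s)$.

Write $\E_j$ for the expectation given $u_1,\dots,u_j$, and let $d_j=\E_j\Phi-\E_{j-1}\Phi$. The variable $\Phi_j=\|\bb-Y_j-\ba\|_p$ does not depend on $u_j$, so
\[
d_j=\E_j[\Phi-\Phi_j]-\E_{j-1}[\Phi-\Phi_j].
\]
Since $|\Phi-\Phi_j|\le\|Y_j\|_p$, we get $|d_j|\le2M/(\delta s)$ and $\E_{j-1}d_j^2\le\E\|Y_j\|_p^2$. Lemma~\ref{lem:bernstein}(a) now gives
\[
\Pr[\Phi\ge\E\Phi+tM]\le\exp\Big(-\frac{\delta st^2}{2+4t/3}\Big)\le e^{-\delta st^2/4},
\]
which completes the proof. \qed

\end{document}
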